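# Exact coverage of confidence intervals for a probability density when the sample size is random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap intervals for the value of a density generally have polynomially small coverage error, whether bias is estimated or reduced by undersmoothing. We determine when the error can be removed altogether. Suppose that the density and its $r$th derivative obey a known bound near the point of interest, that randomization is allowed, and that the level is at least $1/2$. Let the sample size be a stopping time with $P(N>t)\le e^{-M(t)}$ for $t\ge n$, uniformly in the density, where $M\ge1$ increases to infinity. Then an informative interval with exactly nominal coverage exists if and only if $\Gamma=\sum_{t\ge n}M(t)^{1/2}t^{-3/2}$ is finite. The least attainable width is of order $\min\{1,\Gamma^{2r/(2r+1)}\}$. In particular, zero coverage error is compatible with the minimax order of width and an expected sample size of $(1+\varepsilon)n$. No informative one-sided interval is exact when the expected sample size is finite.

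*Key words and phrases.* Bias, confidence interval, coverage, quasi-analyticity, sequential sampling, smoothing.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with density $f$, and consider the kernel estimator

$$\hat f=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)\tag{1.1}$$

of $f(x)$. Hall [6] compared two ways of handling its bias in a bootstrap confidence interval, and found undersmoothing more accurate than explicit correction. When $f$ has $r$ derivatives, his preferred two-sided interval has width of size $n^{-r/(2r+2)}$ and, in general, coverage error of size $n^{-r/(r+1)}$. Overcoverage and undercoverage both count as error.

How much must be paid to make that error zero? With a fixed sample size the price is total: an exact interval covers false values of $f(x)$ as often as the true one. The same holds for every sampling rule with uniformly exponential tails. We show that slightly heavier tails suffice, and we locate the boundary. For example, a tail bound $\exp\{-t/(\log t)^p\}$ permits an informative exact interval if and only if $p>2$. For every tail bound we also find the best width, up to constant factors.

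To illustrate, take $r=4$, the leading example of [6]. Undersmoothing gives width $n^{-2/5}$ and coverage error $n^{-4/5}$. Given a bound on $f$ and $f^{(4)}$ near $x$, our interval has the same order of width and no coverage error. It needs more than $n$ observations with probability at most $\exp(-n^{1/10})$. If an expected sample size of $(1+\varepsilon)n$ is acceptable, the width falls to order $n^{-4/9}$.

This interval is not a refinement of the bootstrap interval, and there is a reason. Under a moment condition, an exact 95% interval that agrees to first order with either of Hall's intervals asymptotically needs at least $1.229\,n$ observations on average. Our construction is randomized and its constants are large. It is intended as a benchmark for what is possible.

Section 2 defines the problem and the interval, and Section 3 states and discusses the results. The main theorem is proved in Section 4 and the other two in Section 5.

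Later work on Hall's problem includes Bartlett correction [3] and robust bias correction [1]. Calonico, Cattaneo and Farrell [2], following Hall and Jing [7], found minimax coverage error rates within a class of Wald intervals in regression. These results concern fixed samples and give polynomial rates. Intervals of the minimax width $n^{-r/(2r+1)}$ are well understood when coverage need only be *at least* the nominal level [13]. Random sample sizes are known to overcome other impossibility theorems. Stein [19] used them to answer Dantzig [4], and Rychlik [18] used them to estimate a density without bias, which cannot be done from a fixed sample [17].

Our closest technical precedent is the Bernoulli factory problem [10], in which a coin with success probability $g(p)$ is simulated from a $p$-coin. Nacu and Peres [14] showed that exponential tails correspond to analytic $g$, and Holtz, Nazarov and Peres [9] related polynomial tails to Hölder smoothness. Our boundary lies between these two regimes. The device of averaging over subsamples and correcting at the next sample size comes from [14] and [12]. Our lower bound is in the spirit of Beurling's theory of quasi-analyticity ([11], Chapter VII), although the series relevant to unrestricted polynomial approximation is a different one, $\sum M(t)t^{-2}$.

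## 2. Constructing the intervals

**2.1. Summary.** Section 2.2 describes the model and the constraint on sample size. Section 2.3 defines an interval whose centre has a distribution that is exactly flat near $f(x)$.

**2.2. Procedures and budgets.** Fix $x$, an integer $r\ge1$, a bound $B>0$ and a level $\frac12\le\alpha<1$. Let $\mathcal F$ consist of the densities that have $r$ continuous derivatives on $[x-1,x+1]$ and satisfy $f\le B$ and $|f^{(r)}|\le B$ there. Call $f\in\mathcal F$ *interior* if both inequalities are strict and $f(x)>0$. By convexity and small perturbation, the values $f(x)$ of interior densities form an open interval $\Theta\subset(0,B)$.

Let $U$ be uniform on $(0,1)$ and independent of the data. A *procedure* $(N,I)$ consists of a stopping time $N$ for the $\sigma$-fields $\sigma(U,X_1,\dots,X_t)$ and an interval $I$ determined by $U,X_1,\dots,X_N$. It is *exact* if

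$$P_f(N<\infty)=1\quad\text{and}\quad P_f\{f(x)\in I\}=\alpha\qquad\text{for all }f\in\mathcal F.$$

An exact procedure is *uninformative* if $P_f(\theta\in I)=\alpha$ for all $f\in\mathcal F$ and $\theta\in\Theta$, and *informative* otherwise. For an uninformative example, put $A_0=B/(1-\alpha)$, draw $T_0$ uniformly from $[-A_0,A_0]$, and take

$$I_0=[T_0-\alpha A_0,\ T_0+\alpha A_0].$$

A *budget* is a nondecreasing sequence $M(n),M(n+1),\dots$ in $[1,\infty]$ that tends to infinity, where $n\ge1$. A procedure *meets* the budget if

$$P_f(N>t)\le e^{-M(t)}\qquad\text{for all integers }t\ge n\text{ and all }f\in\mathcal F.$$

A fixed sample size corresponds to $M\equiv\infty$. Define

$$\Gamma=\sum_{t\ge n}M(t)^{1/2}t^{-3/2},\qquad w(M)=\min\{1,\Gamma^{2r/(2r+1)}\}.$$

Note that $\Gamma\ge2n^{-1/2}$.

**2.3. An exact two-sided interval.** Assume $\Gamma\le1$ and take $h=\Gamma^{2/(2r+1)}$. Let $K$ be bounded and vanish outside $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i<r$. Put

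$$V=B\int|K|,\qquad c_0=(24V\sup|K|)^{-1},\qquad \tau=(1-\alpha)/3.$$

Let $n_j=2^jn$ for $j\ge0$. Write $\hat f_j^{+}$ and $\hat f_j^{-}$ for (1.1) computed from $n_j$ observations, with $K$ replaced by its positive and negative parts. Define

$$Y_j=\min(\hat f_j^+,V)-\min(\hat f_j^-,V).$$

Put $\pi_j=2^{-j}e^{-M(n_j)}$ for $j\ge1$, and $\pi_0=1-\sum_{j\ge1}\pi_j$. For $j\ge1$ define $a_j>0$ by

$$4\exp(-c_0n_{j-1}ha_j^2)=\tau\pi_j,\tag{2.1}$$

and set

$$A=\tau^{-1}\Big(Vh^r+\sum_{j\ge1}a_j\Big),\qquad R_j=(1-\tau)A-\sum_{i=1}^ja_i.$$

We next define functions $p_j(y)$ and $D_j(y)$, which depend symmetrically on $X_1,\dots,X_{n_j}$. Let $p_0$ be the indicator of $[Y_0-A,Y_0+A]$, and let $D_0=\pi_0(p_0-1)$. For $j\ge1$, let $\bar D_j$ be the average of $D_{j-1}$ over all subsamples of size $n_{j-1}$ from $X_1,\dots,X_{n_j}$. Put

$$p_j(y)=\begin{cases}1-\bar D_j(y)/\pi_j,&|y-Y_j|\le R_j,\\ k_j,&R_j<|y-Y_j|\le A,\\0,&\text{otherwise},\end{cases}\qquad D_j=\bar D_j+\pi_j(p_j-1),\tag{2.2}$$

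where $k_j$ is chosen so that $\int p_j=2A$. We show in Section 4 that $A<\infty$ and $p_j\ge0$.

The procedure is as follows. Draw $j$ with probability $\pi_j$ and take $N=n_j$ observations. Draw $T$ from the density $p_j/(2A)$, and report

$$I=[T-\alpha A,\ T+\alpha A].\tag{2.3}$$

Usually $j=0$, and $T$ is a truncated kernel estimator plus uniform noise. Its density is then nearly constant around $f(x)$, so that bias has almost no effect on coverage. The rare larger samples cancel what remains, and $D_j$ records the discrepancy still outstanding. The bandwidth never changes and bias is never estimated.

## 3. Main results

**3.1. Summary.** Section 3.2 gives the main theorem and Section 3.3 works out some budgets. Section 3.4 treats intervals that resemble the bootstrap interval, and Section 3.5 treats one-sided intervals.

**3.2. Main theorem.** We use the definitions of Section 2.2, and write $|I|$ for the width of $I$.

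**Theorem 1.** *Let $M$ be any budget.*

(a) *Some exact procedure meets the budget, has $N$ independent of the data, and has nonrandom width at most $Cw(M)$. Here $C$ depends only on $r$, $B$ and $\alpha$.*

(b) *For each interior $f$ there is $c>0$, depending only on $r$, $B$ and $f$, such that every exact procedure meeting the budget satisfies*

$$P_f(\theta\in I)\ge\tfrac1{10}\quad\text{whenever }|\theta-f(x)|\le cw(M).$$

*In particular, $E_f|I|\ge cw(M)/5$.*

(c) *An informative exact procedure meeting the budget exists if and only if $\Gamma<\infty$.*

The constants do not depend on $n$ or $M$, and no regular growth of $M$ is assumed. Thus $\Gamma^{-2}$ acts as the effective sample size for exact inference. Part (b) allows arbitrary stopping rules and holds at each interior density. Neither sequential sampling nor tailoring to a particular $f$ can therefore improve the order of the width in (a).

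**3.3. Some particular budgets.** First take $M(t)=m(t/n)^{1/2}$ with $m\ge1$. Comparing sums with integrals gives $\Gamma\le5(m/n)^{1/2}$ and $\sum_{t\ge n}e^{-M(t)}\le5ne^{-m}$. Hence there is an exact interval with

$$|I|\le5C(m/n)^{r/(2r+1)},\qquad P(N>n)\le e^{-m},\qquad EN\le n(1+5e^{-m}).$$

Three choices of $m$ are of interest.

- With $m=n^{1/(2r+2)}$, the width has the order obtained by undersmoothing in [6]. The chance of needing any extra observation is at most $\exp(-n^{1/(2r+2)})$.
- With $m=2\log n$ and $n\ge2$, the width is $O\{(\log n/n)^{r/(2r+1)}\}$ and $EN\le n+5/n$.
- With $m$ a large constant, the width has the minimax order and $EN\le(1+\varepsilon)n$.

Next take $M(t)=(t/n)^{1-\xi}$ with $0<\xi<1$. Then $\Gamma$ is of order $\xi^{-1}n^{-1/2}$, so the effective sample size is $\xi^2n$. It falls to zero as the tail approaches an exponential one.

Finally, take $M(t)=t/(\log t)^p$, with $n$ large enough for this to be a budget. Then $\Gamma=\sum t^{-1}(\log t)^{-p/2}$, which is finite precisely when $p>2$.

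**3.4. Intervals close to the bootstrap interval.** Now let $h=h(n)$ be any bandwidth with $h\to0$ and $nh\to\infty$, and let $K$ be bounded and compactly supported with $\int K=1$. Write $b$ and $\sigma^2$ for the bias and variance of (1.1). Let $\phi$ be the standard normal density and $z$ its $(1+\alpha)/2$ quantile. Under the conditions of [6], both the undersmoothed and the bias-corrected bootstrap intervals have endpoints

$$\hat f-b\pm\sigma\{z+o_p(1)\}.\tag{3.1}$$

So does any higher-order adjustment of them.

**Theorem 2.** *For each $n$, let $(N_n,I_n)$ be exact, with $N_n\ge n$ and $\sup_{g\in\mathcal F}E_gN_n^3<\infty$. If the endpoints of $I_n$ satisfy (3.1) under an interior density $f$, then*

$$\liminf_{n\to\infty}E_fN_n/n\ge1+2z\phi(z).$$

The third moments may grow arbitrarily fast with $n$. The surcharge $2z\phi(z)$ equals $0.229$ when $\alpha=0.95$. It is twice the absolute coefficient of squared standardized bias in Hall's two-sided expansion ([6], equation (3.4)). It does not shrink with further undersmoothing, even though the coverage error caused by bias does. We do not claim that this constant is attained.

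**3.5. One-sided intervals.** Here there is no counterpart of Theorem 1(a) with small width.

**Theorem 3.** *Suppose that $I=(L,\infty)$ is exact and that $E_fN<\infty$ for every interior $f$. Then $P_f(L\in\Theta)=0$ for every $f\in\mathcal F$, and the procedure is uninformative.*

The same proof applies to upper limits. Consequently, with finite expected sample size, an informative exact interval cannot also have both tail probabilities exactly equal to $(1-\alpha)/2$.

## 4. Proof of Theorem 1

Steps (i) and (ii) prove part (a). Steps (iii)–(v) develop a bound on the probability of covering a false value, and Step (vi) deduces parts (b) and (c).

**Step (i): An inequality for subsamples.** Fix any values of $X_1,\dots,X_{n_j}$. Let $Y'$ be the statistic $Y_{j-1}$ computed from a random subsample of size $m=n_{j-1}$, drawn without replacement. We claim that

$$P(|Y'-Y_j|>a)\le4\exp(-c_0mha^2),\qquad a>0.\tag{4.1}$$

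Put $y=\hat f_j^+$, and let $Z$ be its subsample version. Then $Z$ is the mean of $m$ draws from a population in $[0,k]$ with mean $y$, where $k=\sup|K|/h$. Bernstein's inequality holds without replacement, by Theorem 4 of [8]. Therefore each of the events $Z-y\ge v$ and $y-Z\ge v$ has probability at most

$$\exp[-mv^2/\{2k(y+v)\}].$$

Suppose that $|\min(Z,V)-\min(y,V)|>a$. Then $a<V$, and one of two things happens:

- $y<V$ and $Z-y>a$. Here $a^2/(y+a)\ge a^2/(2V)$.
- $y-Z>v$, where $v=a+(y-V)_+$. Here $v^2/(y+v)\ge v^2/(V+2v)\ge a^2/(3V)$.

The probability is therefore at most $2\exp\{-ma^2/(6kV)\}$. Applying this to both parts of $K$, with $a/2$ in place of $a$, gives (4.1).

**Step (ii): Width and coverage of (2.3).** If $\Gamma>1$, the interval $I_0$ proves (a). Assume that $\Gamma\le1$. For $n_{j-1}\le t<n_j$,

$$P(N>t)=\sum_{i\ge j}\pi_i\le e^{-M(n_j)}\le e^{-M(t)},$$

so the budget is met.

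By (2.1),

$$a_j^2=\{M(n_j)+j\log2+\log(4/\tau)\}/(c_0n_{j-1}h).$$

The terms of $\Gamma$ with $n_j\le t<n_{j+1}$ sum to at least $2^{-3/2}\{M(n_j)/n_j\}^{1/2}$. Since also $n^{-1/2}\le\Gamma$, the sum $\sum a_j$ is at most a constant multiple of $h^{-1/2}\Gamma=h^r$. Hence $2\alpha A\le Ch^r=Cw(M)$. Also, for every $j$,

$$R_j\ge(1-2\tau)A+Vh^r=(\alpha+\tau)A+Vh^r.\tag{4.2}$$

We show by induction that, for all data,

$$0\le p_j\le2,\qquad|D_j|\le\pi_0+\dots+\pi_j,\qquad D_j(y)=0\ \text{ if }|y-Y_j|\le R_j.\tag{4.3}$$

This is clear for $j=0$. Suppose it holds for $j-1$, and let $|y-Y_j|\le R_j=R_{j-1}-a_j$. A subsample contributes to $\bar D_j(y)$ only if $|Y'-Y_j|>a_j$. By (4.1) and (2.1), $|\bar D_j(y)|\le\tau\pi_j$, and so $|p_j(y)-1|\le\tau$. It follows that

$$|k_j-1|\le\tau R_j/(A-R_j)\le1.$$

This proves the first part of (4.3). The other two parts follow from (2.2).

Now let $f\in\mathcal F$. Since $E_f\hat f_j^\pm\le V$, the strong law gives $Y_j\to E_f\hat f$ almost surely. Taylor's theorem gives $|E_f\hat f-f(x)|\le Vh^r$. Fix $y$ with $|y-f(x)|\le\alpha A$. By (4.2) and (4.3), almost surely $D_j(y)=0$ for all large $j$. Averaging over subsamples preserves expectation, so bounded convergence yields

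$$\sum_{i=0}^j\pi_i\{E_fp_i(y)-1\}=E_fD_j(y)\to0.$$

The density of $T$, namely $\sum_i\pi_iE_fp_i(y)/(2A)$, thus equals $1/(2A)$ whenever $|y-f(x)|\le\alpha A$. The coverage is exactly $\alpha$, which proves (a).

**Step (iii): Two analytic bounds.** Let $\psi\in[0,1]$ be a function of $U,X_1,\dots,X_t$. For a complex integrable function $p$, write

$$\Psi(p)=\int\psi(u,x_1,\dots,x_t)\prod_{i=1}^tp(x_i)\,du\,dx_1\cdots dx_t-\alpha.$$

Let $f$ be a density and let $g$ be complex with $\int g=0$. The Cauchy–Schwarz inequality gives $(\int|f+g|)^2\le1+\int|g|^2/f$, where $0/0=0$. Hence

$$|\Psi(f+g)|\le2\exp\Big(\frac t2\int|g|^2/f\Big).\tag{4.4}$$

Next, let $Q$ be the rectangle $-\frac14\le\operatorname{Re}\zeta\le r+3$, $|\operatorname{Im}\zeta|\le1$. There is $\lambda\in(0,1)$, depending only on $r$, with the following property. If $G$ is analytic near $Q$, with $|G|\le H$ on $Q$ and $|G|\le\varepsilon$ on $[r+1,r+2]$, where $\varepsilon\le1\le H$, then

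$$|G|\le H\varepsilon^\lambda\quad\text{on }[0,r+1].\tag{4.5}$$

Indeed, let $\omega$ be the harmonic measure of the slit $[r+1,r+2]$ in the slit rectangle. The two-constants theorem ([16], Section 4.3) gives $|G|\le\varepsilon^\omega H^{1-\omega}$. Take $\lambda$ to be the minimum of $\omega$ on $[0,r+1]$.

**Step (iv): Moving away from the hypothesis $f(x)=\theta$.** For $0<\kappa\le1$, let $\mathcal F_\kappa$ consist of those $f\in\mathcal F$ for which

$$f,\ |f^{(r)}|\le B-\kappa\ \text{ on }[x-1,x+1],\qquad f\ge\kappa\ \text{ on }[x-\kappa,x+\kappa].$$

The interior densities are precisely the members of these classes.

Choose a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and a smooth $\chi_1$ supported in $[\frac12,1]$ with $\int\chi_1=1$. Define

$$v_\zeta(u)=\chi(u)(1-|u|^\zeta)-\chi_1(u)\int\chi(y)(1-|y|^\zeta)\,dy.$$

The map $\zeta\mapsto v_\zeta$ is analytic into $L^2[-1,1]$ for $\operatorname{Re}\zeta>-\frac12$. We have $\int v_\zeta=0$, and $v_0=0$ almost everywhere. For $\zeta\in[r+1,r+2]$, the function $v_\zeta$ has $r$ continuous derivatives, $v_\zeta(0)=1$, and $|v_\zeta|,|v_\zeta^{(r)}|\le C_0$ for a constant $C_0$.

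Let $f\in\mathcal F_\kappa$, and suppose that $\delta=|\theta-f(x)|$ satisfies $0<\delta\le\delta_0=\kappa^{r+1}/C_0$. Put $a=(C_0\delta/\kappa)^{1/r}\le\kappa$ and

$$g_\zeta(y)=\{\theta-f(x)\}\,v_\zeta\{(y-x)/a\}.$$

For $\zeta\in[r+1,r+2]$ we have $|g_\zeta|,|g_\zeta^{(r)}|\le\kappa$. Thus $f+g_\zeta$ belongs to $\mathcal F$ and takes the value $\theta$ at $x$. Moreover,

$$\kappa^{-1}\int|g_\zeta|^2\le C_1\delta^{2+1/r}\qquad\text{for all }\zeta\in Q,\tag{4.6}$$

where $C_1\ge1$ depends only on $r$ and $\kappa$.

Suppose now that $|\Psi(p)|\le\varepsilon\le1$ for every $p\in\mathcal F$ with $p(x)=\theta$. Apply (4.4)–(4.6) to $G(\zeta)=\Psi(f+g_\zeta)$. Since $G(0)=\Psi(f)$, we obtain

$$|\Psi(f)|\le2\varepsilon^\lambda\exp(C_1t\delta^{2+1/r}/2).\tag{4.7}$$

This is trivially true for $\delta=0$ as well.

**Step (v): Propagation along a segment.** Consider an exact procedure that meets the budget. Let $f_s=f_0+sg$, $0\le s\le1$, lie in $\mathcal F_\kappa$, and put $\theta=f_0(x)$. Suppose that $\rho>0$ satisfies

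$$\sup_s\int g^2/f_s\le\rho^2,\qquad|g(x)|^{2+1/r}\le\rho^2.\tag{4.8}$$

Set $C_2=\max\{(r+3)^2/2,\,2C_1\}$ and $\Lambda=(C_2+3)/\lambda$. Given $q\ge1$, let $m_i=q\Lambda^i$ for $i\ge0$, and let $t_i$ be the least integer $t\ge n$ with $M(t)\ge m_{i+1}$.

**Lemma.** *Suppose that positive numbers $d_i$ satisfy*

$$d_i\le\rho^{-1}(m_i/t_i)^{1/2},\qquad\min(1,2d_i)|g(x)|\le\delta_0,\qquad\sum_{i\ge0}d_i>1.$$

*Then $|P_{f_1}(\theta\in I)-\alpha|\le e^{-q}$.*

*Proof.* Put $\beta(s)=P_{f_s}(\theta\in I)-\alpha$. Let $\Psi_i$ be the functional of Step (iii) for the indicator of $\{\theta\in I,\ N\le t_i\}$. Then $\beta_i(s)=\Psi_i(f_0+sg)$ is a polynomial, and

$$|\beta-\beta_i|\le e^{-m_{i+1}}\quad\text{on }[0,1].$$

By exactness, $|\Psi_i(p)|\le e^{-m_{i+1}}$ whenever $p\in\mathcal F$ and $p(x)=\theta$.

Choose $k$ with $d_0+\dots+d_k\ge1$. Put $\ell_{k+1}=0$ and $\ell_i=\min(1,\ell_{i+1}+d_i)$, so that $\ell_0=1$. We prove by downward induction that

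$$|\beta|\le e^{-m_i}\quad\text{on }[0,\ell_i].\tag{4.9}$$

For $i=k+1$ this holds because $\beta(0)=0$. Assume it for $i+1$, write $\ell=\ell_{i+1}$, and let $s\in[\ell,\ell_i]$.

Suppose first that $\ell\ge d_i$. Take $G(\zeta)=\beta_i\{\ell+d_i(r+1-\zeta)\}$. The induction hypothesis gives $|G|\le2e^{-m_{i+1}}$ on $[r+1,r+2]$. Applying (4.4) at $f_\ell$ gives $|G|\le2\exp\{(r+3)^2m_i/2\}$ on $Q$. By (4.5),

$$|\beta_i(s)|\le4\exp(C_2m_i-\lambda m_{i+1})=4e^{-3m_i}.$$

Suppose instead that $\ell<d_i$. Then $s\le\min(1,2d_i)$. The distance $\delta=|\theta-f_s(x)|=s|g(x)|$ is at most $\delta_0$, and

$$t_i\delta^{2+1/r}\le t_is^2\rho^2\le4m_i.$$

Applying (4.7) at $f_s$ again gives $|\beta_i(s)|\le4e^{-3m_i}$.

In both cases $|\beta(s)|\le5e^{-3m_i}\le e^{-m_i}$. This proves (4.9), and the case $i=0$ gives the lemma. ∎

To relate the lemma to $\Gamma$, note that $M(t)<m_1$ for $n\le t<t_0$, and $M(t)<m_{i+2}$ for $t_i\le t<t_{i+1}$. Since $\sum_{t\ge u}t^{-3/2}\le3u^{-1/2}$ for integers $u\ge1$,

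$$\Gamma\le3(\Lambda q/n)^{1/2}+3\Lambda\sum_{i\ge0}(m_i/t_i)^{1/2}.\tag{4.10}$$

If the $t_i$ are bounded, the right-hand side is infinite and (4.10) still holds.

**Step (vi): Completion of the proof.** For (b), choose $\kappa$ with $f\in\mathcal F_{2\kappa}$. Let $0<\delta=|\theta-f(x)|\le cw(M)$, where $c\le\delta_0$. Take $f_0=f+g_{r+1}$ and $f_1=f$. The segment between them lies in $\mathcal F_\kappa$, and (4.8) holds with $\rho^2=C_1\delta^{2+1/r}$. By decreasing $c$ we can make $\rho/\Gamma$ smaller than any prescribed constant. Take $q=1$.

If $\Gamma>6(\Lambda/n)^{1/2}$, then (4.10) gives $\sum(m_i/t_i)^{1/2}\ge\Gamma/(6\Lambda)>\rho$. The lemma, with $d_i=\rho^{-1}(m_i/t_i)^{1/2}$, yields

$$P_f(\theta\in I)\ge\alpha-e^{-1}>\tfrac1{10}.$$

Otherwise $n\rho^2\le36\Lambda(\rho/\Gamma)^2$. The total variation distance between samples of size $n$ from $f_0$ and $f$ is at most $\frac12(e^{n\rho^2}-1)^{1/2}$, which is below $0.03$ for small $c$. Hence

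$$P_f(\theta\in I)\ge P_{f_0}(\theta\in I,\ N\le n)-0.03\ge\alpha-e^{-1}-0.03>\tfrac1{10}.$$

The bound on width follows from the identity $E_f|I|=\int P_f(\theta\in I)\,d\theta$ of Ghosh [5] and Pratt [15].

For (c), suppose first that $\Gamma=\infty$. Let $f\in\mathcal F$ and $\theta\in\Theta$. Because $\Theta$ is open, there exist $u\in(0,1)$ and an interior density $p$ such that

$$f_0=(1-u)p+uf\quad\text{satisfies}\quad f_0(x)=\theta.\tag{4.11}$$

For $u<u'<1$ put $f_1=(1-u')p+u'f$. The segment from $f_0$ to $f_1$ lies in some $\mathcal F_\kappa$. Each of its members is at least $\min(u,1-u')(p+f)$, so (4.8) holds with a finite $\rho$. Take

$$d_i=\min\{\delta_0/(2B),\ \rho^{-1}(m_i/t_i)^{1/2}\}.$$

By (4.10), $\sum d_i=\infty$ for every $q$. The lemma therefore gives $P_{f_1}(\theta\in I)=\alpha$. By the budget, this probability is a uniform limit of polynomials in $u'\in[0,1]$. Letting $u'\to1$ shows that $P_f(\theta\in I)=\alpha$.

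Finally, suppose that $\Gamma<\infty$. Apply (a) to the budget restricted to $t\ge n'$, with $n'$ so large that the resulting width is less than $\alpha|\Theta|$. Use that procedure with probability $e^{-M(n')}>0$, and otherwise report $I_0$ with $N=n$. The combined procedure is exact and meets the original budget. It is informative because $\int_\Theta P_f(\theta\in I)\,d\theta<\alpha|\Theta|$. ∎

## 5. Proofs of Theorems 2 and 3

**5.1. Proof of Theorem 2.** Write $N=N_n$, and let $\psi$ be the indicator of $\{f(x)\in I_n\}$. For a bounded function $u$ with $\int uf=0$, put

$$S_t=\sum_{i\le t}u(X_i),\qquad W_t=S_t^2-\sum_{i\le t}u(X_i)^2.$$

We first show that

$$E_f(\psi W_N)=0.\tag{5.1}$$

Suppose that $u$ is smooth and $u(x)=0$. For small $|s|$, the density $f_s=f(1+su)$ lies in $\mathcal F$ and has $f_s(x)=f(x)$. Therefore

$$\alpha=\sum_tE_f\Big[\psi\,1(N=t)\prod_{i\le t}\{1+su(X_i)\}\Big].$$

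For $k=1,2$, the $k$th derivative of the $t$th term is at most $(2t\sup|u|)^kP_{f_s}(N=t)$ in absolute value. The moment assumption makes the differentiated series uniformly convergent. Differentiating twice at $s=0$ gives (5.1).

A general $u$ is a bounded almost-everywhere limit of such functions. To see this, mollify $u$, cut it off near $x$, and restore the zero mean using a fixed smooth bump that vanishes at $x$. Since $E_fN^2<\infty$, dominated convergence extends (5.1) to $u$.

Now take $u(y)=[K\{(x-y)/h\}-hE_f\hat f]/(nh\sigma)$. Then $E_fu(X_1)^2=1/n$ and $S_n=(\hat f-E_f\hat f)/\sigma$. Since $nE_fu(X_1)^4=O\{(nh)^{-1}\}$, the variable $S_n$ is asymptotically standard normal with bounded fourth moment, and $\sum_{i\le n}u(X_i)^2\to1$ in mean.

Let $\psi_0=1(|S_n|\le z)$. By (3.1), $\psi-\psi_0\to0$ in probability. Consequently,

$$E_f(\psi W_n)\to\int_{-z}^z(y^2-1)\phi(y)\,dy=-2z\phi(z).$$

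Put $\Delta=S_N-S_n$ and $e_n=E_f(N-n)/n$. Wald's identities give $E_f\Delta^2=e_n$ and $E_f(\psi_0S_n\Delta)=0$. Hence

$$|E_f(\psi S_n\Delta)|\le\{E_f(S_n^2|\psi-\psi_0|)\}^{1/2}e_n^{1/2}=o(1)\,e_n^{1/2}.$$

Since $W_N\le W_n+2S_n\Delta+\Delta^2$, identity (5.1) implies

$$0\le-2z\phi(z)+o(1)(1+e_n^{1/2})+e_n.$$

Thus $\liminf e_n\ge2z\phi(z)$. ∎

**5.2. Proof of Theorem 3.** Let $f$ be interior and put $\theta=f(x)$. For small $\delta$, Step (iv) supplies densities $f_\pm\in\mathcal F$ with $f_\pm(x)=\theta\pm\delta$. They satisfy

$$\int f\log(f/f_\pm)\le\int(f-f_\pm)^2/f_\pm=O(\delta^{2+1/r}).$$

By Wald's identity, the Kullback–Leibler divergence between the laws of $(U,X_1,\dots,X_N)$ is $E_fN$ times the left-hand side. By Pinsker's inequality, their total variation distance is $o(\delta)$. Exactness at $f_\pm$ now gives $P_f(L<\theta\pm\delta)=\alpha+o(\delta)$, whence

$$P_f\{|L-f(x)|<\delta\}=o(\delta).\tag{5.2}$$

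Next let $f\in\mathcal F$ and $\theta\in\Theta$ be arbitrary. The density $f_0$ in (4.11) is interior, and $f\le f_0/u$. By (5.2), for each $t$,

$$P_f(|L-\theta|<\delta,\ N\le t)\le u^{-t}P_{f_0}(|L-\theta|<\delta)=o(\delta).$$

The function $\theta\mapsto P_f(L\le\theta,\ N\le t)$ thus has derivative zero at every point of $\Theta$, and so is constant there. Letting $t\to\infty$ gives $P_f(L\in\Theta)=0$.

For interior $f$ it follows that $P_f(L<\theta)=P_f\{L<f(x)\}=\alpha$ for all $\theta\in\Theta$. A general $f\in\mathcal F$ is an $L^1$ limit of interior densities. Passing to the limit gives

$$P_f(L<\theta,\ N\le t)\le\alpha,\qquad P_f(L\ge\theta,\ N\le t)\le1-\alpha.$$

Letting $t\to\infty$ yields $P_f(L<\theta)=\alpha$, so the procedure is uninformative. ∎
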